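# A Comparison-Based Modification of Particle Swarm Optimization for Nonsmooth Problems, with a Cost Governed by the Effective Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Campana, Fasano and Peri proved that a particle swarm coupled with a linesearch drives the gradient to zero, if the objective is continuously differentiable and has a compact level set. We remove the differentiability assumption and make the conclusion quantitative. Our randomized modification of the swarm only compares pairs of points and needs no problem constants. For a locally Lipschitz objective with a compact level set, almost surely every limit point is Clarke stationary. With $O(n)$ particles, a $(\delta,\varepsilon)$-Goldstein stationary point is reached after $\tilde O(nm^2\Delta/(\delta\varepsilon))$ comparisons in expectation. Here $\Delta$ is the initial optimality gap and $m$ is an effective dimension of the local subgradients. If $L$ is the Lipschitz constant, then $m\le\min\{n,L/\varepsilon\}$ always holds. For an unknown Lipschitz function of $q$ unknown functions with Lipschitz gradients, $m\le q+1$ when $\delta/\varepsilon$ is below a problem constant.

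Key Words: Particle Swarm Optimization, Derivative-free methods, Nonsmooth Optimization, Globally Convergent methods, Worst-case complexity.

AMS Subject Classification: 90C56, 90C59, 90C60.

## 1 Introduction

Objective functions in simulation-based design are expensive and usually come without derivatives. They are often nondifferentiable, for instance when the worst of several operating conditions is optimized. Particle Swarm Optimization (PSO) [18] is popular in this setting, partly because it only needs to know which of two designs is better. One would like to give it a convergence theory while keeping that feature.

We consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is *locally Lipschitz* and the level set $\mathcal L_0=\{x: f(x)\le f(x^0)\}$ is compact.

For continuously differentiable $f$, Campana, Fasano and Peri [3, Propositions 7.1 and 7.2] combined PSO with a sufficient-decrease linesearch. They proved that $\|\nabla f(x^k)\|\to0$ and that the particles cluster around $x^k$. They gave no rate, and they proposed the nonsmooth case as a further problem.

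Our main result, Proposition 7.3, strengthens their theorem in three ways.

1. Differentiability is dropped. Almost surely, every limit point of $\{x^k\}$ is Clarke stationary.
2. The algorithm uses comparisons only, and no information on the constants of the problem.
3. For all tolerances $(\delta,\varepsilon)$ at once, we bound the expected *total number* of iterates that are not $(\delta,\varepsilon)$-stationary. Up to logarithms the bound is $m^2\Delta/(\delta\varepsilon)$, where $\Delta=f(x^0)-\min f$ and $m$ bounds the effective dimension defined in (4). With $O(n)$ particles, an iteration costs $\tilde O(n)$ comparisons on average.

Our conclusions are probabilistic, whereas those of [3] are deterministic. Some randomization is necessary for item 3, since deterministic methods need a number of queries exponential in $n$ on Lipschitz functions [10, 19]. The paper is theoretical, and its absolute constants are very large.

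Subscripts label particles and superscripts label iterations. Norms are Euclidean, and a *Gaussian vector* has law $N(0,I)$ in $\mathbb R^n$. A *comparison* tells us exactly whether $f(y)<f(y')$. The symbol $O(\cdot)$ hides absolute constants. The symbol $\tilde O(\cdot)$ also hides fixed powers of $\log(2n)$, $\log(2/\delta)$ and $\log(2L/\varepsilon)$, where $L$ bounds the subgradients near $\mathcal L_0$.

Sections 2–3 describe the PSO iteration and the stationarity measure. Sections 4–5 review earlier work and prepare the tools. Sections 6–7 contain the algorithms and their analysis.

## 2 A general PSO iteration

Let $z_j^k$ and $v_j^k$ be the position and the speed of particle $j=1,\dots,P$. Let $\mathcal P$ be either the identity or the projection onto a compact convex set. Denote by $p_j^k$ a best point among $\mathcal P(z_j^0),\dots,\mathcal P(z_j^k)$, and by $x^{k+1}$ the best point known at the end of iteration $k$. Following [3], the particles move by

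$$
\begin{aligned}
v_j^{k+1}&=w_j^k\otimes\mathcal P(v_j^k)+\sum_{i=1}^P a_{i,j}^k\otimes[p_i^k-\mathcal P(z_j^k)]+a_j^k\otimes[x^{k+1}-\mathcal P(z_j^k)],\\
z_j^{k+1}&=\mathcal P(z_j^k)+v_j^{k+1},
\end{aligned}\tag{2}
$$

where $\otimes$ is the entrywise product and the coefficient vectors may be random. The usual PSO update is a special case.

Our stationarity results hold for any coefficients and any $P\ge1$. To prove that the particles cluster, we use a weak form of Assumption 7.1 of [3]:

$$\mathcal P\text{ projects onto a compact convex set, and a.s. } w_j^k\to0,\quad a_{i,j}^k\to0,\quad a_j^k\to(1,\dots,1). \tag{3}$$

## 3 Issues on measuring stationarity

Let $\partial f$ be the Clarke subdifferential. We use the following facts from [7, Chapter 2].

- The sets $\partial f(x)$ are nonempty, convex and compact. The map $\partial f$ is locally bounded and upper semicontinuous.
- (Mean value theorem.) We have $f(y)-f(z)=\langle g,y-z\rangle$ for some subgradient $g$ at a point of the segment $[z,y]$.
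- (Chain rule.) If $c$ is $C^1$ and $\Theta$ is Lipschitz, then $\partial(\Theta\circ c)(y)\subseteq Dc(y)^T\partial\Theta(c(y))$.

The Goldstein subdifferential [16] is the compact convex set

$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y).$$

A point $x$ is *$(\delta,\varepsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta f(x))\le\varepsilon$. It is *Clarke stationary* if $0\in\partial f(x)$.

We define the *effective dimension* at $x$ as

$$m(x;\delta,\varepsilon)=\min_{U}\Big\{\dim U+\frac1\varepsilon\max_{g\in\partial_\delta f(x)}\operatorname{dist}(g,U)\Big\}, \tag{4}$$

where $U$ ranges over the linear subspaces of $\mathbb R^n$. It is upper semicontinuous in $x$ and nondecreasing in $\delta$. It is at least $1$ when $x$ is not $(\delta,\varepsilon)$-stationary. The minimizing subspace may change with $x$ and is never given to the algorithm.

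**Proposition 3.1** *The following bounds hold.*

*(a) If $\|g\|\le L$ on $\partial_\delta f(x)$, then $m(x;\delta,\varepsilon)\le\min\{n,L/\varepsilon\}$.*

*(b) Let $f=\Theta\circ c$, where $\Theta:\mathbb R^q\to\mathbb R$ is $L_\Theta$-Lipschitz and $c:\mathbb R^n\to\mathbb R^q$ has an $L_c$-Lipschitz Jacobian in the operator norm. Then $m(x;\delta,\varepsilon)\le q+L_\Theta L_c\delta/\varepsilon$.*

**Proof.** For (a), take $U=\mathbb R^n$ and $U=\{0\}$. For (b), take $U=\operatorname{range}Dc(x)^T$. A subgradient at $y$ has the form $Dc(y)^T\eta$ with $\|\eta\|\le L_\Theta$. If $\|y-x\|\le\delta$, it lies within $L_\Theta L_c\delta$ of $Dc(x)^T\eta\in U$. The bound passes to convex combinations. □

Case (b) includes smooth functions, and all compositions of maxima and minima of $q$ smooth functions.

## 4 Our framework and earlier work

PSO has been made globally convergent on smooth problems by adding a pattern search [25], or by adding the linesearch of [22], as in [3]. A modification based on forced random moves is analyzed in [23]. For Lipschitz functions, direct search and linesearch methods reach Clarke stationarity along subsequences on which the search directions are dense [1, 14]. Asymptotic guarantees also follow from pure random search [24]. None of these results bounds the cost on Lipschitz functions by a polynomial in $n$.

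Polynomial bounds for Goldstein stationarity start with Zhang et al. [27]. The table lists the best dimension-dependent bounds we know for general Lipschitz functions, up to logarithms, followed by ours.

| Source | Oracle | Number of queries |
|---|---|---|
| Davis et al. [9] | values and gradients | $nL\Delta/(\delta\varepsilon^2)$ |
| Kornowski and Shamir [20] | values | $nL^2\Delta/(\delta\varepsilon^3)$ |
| Chayti et al. [5], at low noise | random comparisons with a known law | $n^2L^2\Delta/(\delta\varepsilon^3)$ |
| This paper | exact comparisons | $nm^2\Delta/(\delta\varepsilon)$, with $m\le\min\{n,L/\varepsilon\}$ |

Our bound is smaller than that of [20] by the factor $(L/(\varepsilon m))^2$, and it uses a weaker oracle. Unlike [20], we do not treat stochastic objectives. For fixed $n$, the exponent of $1/\varepsilon$ drops to one. Davis et al. obtain that exponent for weakly convex functions, using gradients.

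The method of [5] recovers differences of function values from the known error probabilities, so it does not apply to exact comparisons; see also [6]. Exact comparisons are treated for smooth nonconvex functions in [2, 26]. Derivative-free methods designed for $\Theta\circ c$, such as [15], use a known convex $\Theta$ and the values of $c$. We use neither.

Several ingredients of our method are borrowed.

- The outer descent scheme is Goldstein's [16]. Learning from a random point of a failed segment comes from [27, 9].
- Directions are accumulated as in the perceptron. The metric is updated in the spirit of the rescaled and second-order perceptrons [11, 8, 4].
- Averaging the winners of a Gaussian sample is standard in evolution strategies [17].
- The test at dyadic distances in Proposition 7.1 adapts monotonicity testing [13].
- The variance identity (9) is classical. Decompositions of Gaussian sets across scales are used, for example, in [12].
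- Definition (4) is a quantitative relative of the $\mathcal V$-space of [21].

Two difficulties remain. Comparisons cannot distinguish a sufficient decrease from a negligible one. Also, the average of the winners may almost vanish near a kink. Proposition 7.1 deals with the first difficulty. Proposition 5.2(c) deals with the second: it shows that in this situation finer scales supply directions along which the metric can be updated.

## 5 Preliminary results

We first replace $f$, near a nonstationary point, by a function that decreases along one direction on the whole space.

**Proposition 5.1** *Suppose that $x$ is not $(\delta,\varepsilon)$-stationary, that $\|g\|\le L$ on $\partial_\delta f(x)$, and that $m(x;\delta,\varepsilon)\le m$. Put $\gamma=\varepsilon/L<1$, $K=\varepsilon^{-1}\partial_\delta f(x)$ and $\sigma(e)=\max_{\kappa\in K}\langle\kappa,e\rangle$.*

*(a) There are a unit vector $d$, a subspace $U$ of dimension $q$, and $\omega\ge0$ with $q+\omega\le m$, such that*

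$$\langle\kappa,d\rangle\le-1,\qquad\|\kappa\|\le1/\gamma,\qquad\operatorname{dist}(\kappa,U)\le\omega\qquad\text{for all }\kappa\in K. \tag{5}$$

*(b) There is a function $\varphi:\mathbb R^n\to\mathbb R$ that equals $\hat f(y)=4[f(x+\delta y/4)-f(x)]/(\delta\varepsilon)$ for $\|y\|\le4$ and satisfies*

$$\varphi(y+e)\le\varphi(y)+\sigma(e)\qquad\text{for all }y,e. \tag{6}$$

*In particular, $\varphi(0)=0$, $\varphi$ is $(1/\gamma)$-Lipschitz, and $\varphi(y+\lambda d)\le\varphi(y)-\lambda$ for $\lambda\ge0$.*

*(c) If $Y$ has a nondegenerate normal law, then $\varphi(Y)$ has a density and a strictly increasing distribution function.*

**Proof.** For (a), let $\kappa^*$ be the element of least norm in $K$, so that $\|\kappa^*\|>1$. Take $d=-\kappa^*/\|\kappa^*\|$, and take $U$ optimal in (4).

For (b), set $\varphi(y)=\min_{\|z\|\le4}\{\hat f(z)+\sigma(y-z)\}$. The mean value theorem gives $\hat f(y)\le\hat f(z)+\sigma(y-z)$ on the ball, so $\varphi=\hat f$ there. Subadditivity of $\sigma$ gives (6).

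For (c), on each line parallel to $d$ the function $\varphi$ is a bijection onto $\mathbb R$ with a Lipschitz inverse. By Fubini's theorem, preimages of null sets are null. Preimages of nonempty open intervals are nonempty and open. □

Next, fix a symmetric matrix $0\prec A\preceq I$, a number $s>0$, a point $y$ and a level $\ell$. For independent Gaussian vectors $u,\zeta$ and for $r\in(0,1]$, define

$$F(u)=\mathbf 1\{\varphi(y+sAu)<\ell\},\qquad\psi=\mathbb EF(u),$$

$$G_r=\mathbb E_u\big[F(\sqrt{1-r^2}\,\zeta+ru)\,u\big],\qquad g_r=A^{-1}G_r,\qquad\mu_r=\langle g_r,d\rangle. \tag{7}$$

For $r=1$ these quantities do not depend on $\zeta$, and we write $G,g,\mu$. Let $\Pi$ be the orthogonal projector onto the subspace $AU$.

**Proposition 5.2** *In the setting of Proposition 5.1, the following hold.*

*(a) $\|G_r\|\le1/2$, $\ \mathbb E_\zeta\mu_r=r\mu$, and $g=s\nabla_y\psi$.*

*(b) $\gamma\|g_r\|\le\mu_r$ and $\operatorname{dist}(g_r,U)\le\omega\mu_r$. In particular, $\mu_r\ge0$.*

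*(c) Let $2^{-J}\le\gamma$, and let $r=2^{-J\xi}$ with $\xi$ uniform on $[0,1]$ and independent of $\zeta$. Then*

$$\psi(1-\psi)\le(1+\omega)\mu+2J\,\mathbb E_{r,\zeta}\|\Pi G_r\|^2. \tag{8}$$

**Proof.** (a) For a unit vector $e$ we have $\langle G_r,e\rangle\le\mathbb E\langle u,e\rangle_+<1/2$. The vector $u'=\sqrt{1-r^2}\,\zeta+ru$ is Gaussian and $\mathbb E[u\mid u']=ru'$, so $\mathbb E_\zeta G_r=rG$. The last identity follows by differentiating the normal density with respect to its mean.

(b) If $\sigma(e)\le0$, then $F$ is nondecreasing along $A^{-1}e$ by (6). Hence $\langle g_r,e\rangle=\langle G_r,A^{-1}e\rangle\ge0$. So $-g_r$ lies in the bipolar cone of $K$. Since $K$ is compact, convex and does not contain $0$, that cone is $\mathbb R_+K$. Write $g_r=-\lambda\kappa$ with $\lambda\ge0$ and $\kappa\in K$. Then (5) gives $\lambda\le\mu_r$, and both inequalities follow.

(c) Let $\alpha_j$ be the squared $L^2$ norm of the Hermite component of $F$ of degree $j$, and put $\rho=\sqrt{1-r^2}$. The function $\zeta\mapsto\mathbb E_uF(\rho\zeta+ru)$ has gradient $(\rho/r)G_r$. Its component of degree $j$ is $\rho^j$ times that of $F$. For fixed $r\in(0,1)$ we therefore have

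$$\mathbb E_\zeta\|G_r\|^2=r^2\sum_{j\ge1}j(1-r^2)^{j-1}\alpha_j.$$

Integrating term by term,

$$\int_0^1\mathbb E_\zeta\|G_r\|^2\,\frac{2\,dr}{r}=\sum_{j\ge1}\alpha_j=\psi(1-\psi). \tag{9}$$

Now split $\|G_r\|^2=\operatorname{dist}(G_r,AU)^2+\|\Pi G_r\|^2$. Since $A\preceq I$, parts (a) and (b) give

$$\operatorname{dist}(G_r,AU)^2\le\frac{\omega\mu_r}{2},\qquad\|\Pi G_r\|^2\le\frac{\mu_r}{2\gamma}.$$

Because $\mathbb E_\zeta\mu_r=r\mu$, the first term contributes at most $\omega\mu$ to (9). The second contributes at most $2^{-J}\mu/\gamma\le\mu$ on $(0,2^{-J}]$. On $[2^{-J},1]$ the random scale $r$ has density $1/(rJ\ln2)$, which gives the last term of (8). □

## 6 New algorithms

The local procedure has three parameters: a radius $\delta$, an integer $m$ with $1\le m\le2n$, and an integer $J\ge J_0:=40+\lceil2\log_2n\rceil$. From them we compute

$$B=10^9mJ^3,\qquad\beta=1/B,\qquad T=B^2,\qquad h=2^{2-J},\qquad s=\beta hJ. \tag{10}$$

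For $J\ge J_0$ we have $n^2\le2^{J-40}$, $J^3\le2^{J/2}$ and $J^5\le2^{7+J/2}$. Together with $B\le2^{31}nJ^3$, these give$$B\le2^{3J/2},\qquad12\,(3/4)^{7J}\le s\le2^{-J},\qquad n^2BTs^2\le1/16. \tag{11}$$

In Tables 1–2, a trial point $y$ stands for $x+\delta y/4$. It *wins* if it is strictly better than the current *reference point*. Every random draw is fresh. The estimate $\hat\psi(\tau)$ is the fraction of winners among $2400J$ new points $\tau b+sAu$, with $u$ Gaussian.

> **Step 1.** Draw $i$ uniformly in $\{1,\dots,J\}$. If $i=1$, set $\tau'=0$ and draw $\tau$ uniformly in $[0,1]$. If $i\ge2$, draw $\tau'$ uniformly in $[0,1]$ and $\tau$ uniformly in $[\tau'-H_i,\tau'+H_i]$, where $H_i=2^{2-i}$. The reference point is $\tau'b+sAu$, with $u$ Gaussian.
>
> **Step 2.** With probability $1/2$, return $\tau$ and the reference point.
>
> **Step 3.** Set $\vartheta=1/8$ if $\tau>\tau'$, and $\vartheta=7/8$ otherwise. Set $\tau_-=\min\{\tau,\tau'\}$ and $\tau_+=\max\{\tau,\tau'\}$. Return *void* unless $\hat\psi(\tau_-)\ge\vartheta+1/48$ and $\hat\psi(\tau_+)\le\vartheta-1/48$.
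>
> **Step 4.** Draw $M$ uniformly in $\{1,\dots,28J\}$, and repeat the following $M$ times. Draw $\tau$ uniformly in $[\tau_-,\tau_+]$ and compute $\hat\psi(\tau)$. If it is at least $\vartheta+1/48$, set $\tau_-=\tau$. If it is at most $\vartheta-1/48$, set $\tau_+=\tau$.
>
> **Step 5.** Return the last $\tau$ drawn and the reference point.

Table 1. The procedure PROBE$(b,A)$.

> **Data.** Set $S=0$ and $Q=I$. Perform $T$ rounds of Steps 1–3.
>
> **Step 1.** Set $A=Q^{-1/2}$ and $b=Q^{-1}S/\|AS\|$. If $S=0$, let $b$ be the first column of $A$. Call PROBE$(b,A)$. If it returns void, end the round.
>
> **Step 2.** Draw Gaussian vectors $u_1,\dots,u_n$. Set $S\leftarrow S+A^{-1}\hat G$, where
> $$\hat G=\frac1n\sum_j\mathbf 1\{\tau b+sAu_j\text{ wins}\}\,u_j.$$
>
> **Step 3.** With probability $\beta/32$, do the following. Draw $r=2^{-J\xi}$ with $\xi$ uniform on $[0,1]$, and draw Gaussian vectors $\zeta,u_1,\dots,u_{nB}$. Set $Q\leftarrow Q+A^{-1}\hat G_r\hat G_r^TA^{-1}$, where
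> $$\hat G_r=\frac1{nB}\sum_j\mathbf 1\big\{\tau b+sA(\sqrt{1-r^2}\,\zeta+ru_j)\text{ wins}\big\}\,u_j.$$
>
> **Output.** Return the best of $x$ and all evaluated points, including the reference points. If a point with $\|y\|>4$ is ever generated, discard it and return at once.

Table 2. The procedure CB-gen$(x;\delta,m,J)$.

The direction $b$ plays the role of the extra direction $d_{n+1}^k$ of [3], which joins the worst trial point to the best one. Here many such comparisons are accumulated in $S$, in a metric that is learned at the same time.

> **Data.** Choose $x^0$ and $z_j^0,v_j^0$ for $j=1,\dots,P$. Set $k=0$.
>
> **Step 1.** Draw the following independently:
> - $\delta^k=2^{-i}$, $i\ge0$, with probability $1/((i+1)(i+2))$;
> - $m^k=2^i$, $0\le i\le\lceil\log_2n\rceil$, with probability proportional to $4^{-i}$;
> - $J^k=2^iJ_0$, $i\ge0$, with probability proportional to $2^{-9i}$.
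>
> **Step 2.** Set $y^k=$ CB-gen$(x^k;\delta^k,m^k,J^k)$.
>
> **Step 3.** Update $p_1^k,\dots,p_P^k$. Let $x^{k+1}$ be the best of $y^k,p_1^k,\dots,p_P^k$.
>
> **Step 4.** Move the particles by (2), set $k\leftarrow k+1$, and go to Step 1.

Table 3. The Algorithm CB-PSO.

## 7 How comparisons yield global convergence

We first analyze one call of CB-gen whose parameters are adequate, in the following sense. Throughout, $c_0=10^{-5}$.

**Assumption 7.1** *The hypotheses of Proposition 5.1 hold for the parameters $\delta$ and $m$ of the call, and $2^J\ge2^{40}(n/\gamma)^2$.*

**Proposition 7.1** *Let Assumption 7.1 hold. Fix $Q\succeq I$, $A=Q^{-1/2}$ and $b$ with $b^TQb=1$. Run* PROBE *on $\varphi$, and let $\ell$ be the value of $\varphi$ at the reference point. Define $\psi,g,\mu$ by (7) at $y=\tau b$ for the returned $\tau$, and set them to zero if the result is void. Then*

$$\mathbb E\langle g,b\rangle\le2\beta, \tag{12}$$

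*and at least one of the following holds:*

$$\text{(I)}\ \ \Pr(\ell<-c_0)\ge\frac1{24},\qquad\text{(II)}\ \ \mathbb E[\psi(1-\psi)]\ge\frac1{50000J},\qquad\text{(III)}\ \ \mathbb E\mu\ge170\beta.$$

**Proof.** Given $\ell$, write $\psi(\tau)$ for the value of $\psi$ at $y=\tau b$. Since $\|A^{-1}b\|=1$, Proposition 5.2(a) gives

$$\langle g,b\rangle=s\psi'(\tau),\qquad|s\psi'(\tau)|\le1/2. \tag{13}$$

Call an estimate *accurate* if $|\hat\psi(\tau)-\psi(\tau)|\le1/48$. By Hoeffding's inequality, each estimate is inaccurate with conditional probability at most $2e^{-4800J/48^2}\le2\cdot2^{-3J}$. By (11), up to $28J+2$ estimates are all accurate with probability at least $1-\beta$.

If the test at Step 3 is passed, then as long as the estimates are accurate we have

$$\psi(\tau_-)\ge\vartheta\ge\psi(\tau_+). \tag{14}$$

*Part 1: proof of (12).* Given $i,\tau',\ell$, the point returned at Step 2 is uniform on an interval. The mean of $\psi'$ over an interval is at most the reciprocal of its length. Hence Step 2 contributes at most

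$$\frac{s}{2J}\Big(1+\sum_{i=2}^J\frac1{2H_i}\Big)\le\frac{s}{hJ}=\beta.$$

The point returned at Step 5 is uniform on the interval $[\tau_-,\tau_+]$ in force just before it is drawn. If (14) holds for this interval, the conditional mean of $\psi'(\tau)$ is nonpositive. Otherwise an earlier estimate was inaccurate, and by (13) this case contributes at most $\beta/2$. This proves (12).

*Part 2: conflicts produce balanced points.* Call $\tau$ *balanced* if $1/12\le\psi(\tau)\le11/12$. In that case $\psi(1-\psi)>1/14$.

Let $\ell_p(\tau)$ be the $p$-quantile of $\varphi(\tau b+sAu)$. Two points $\tau_1<\tau_2$ are *ordered* if $\ell_{1/3}(\tau_1)>\ell_{2/3}(\tau_2)$, and *in conflict* otherwise. Being ordered is a transitive relation. Let $\pi$ be the probability that the two points drawn at Step 1 are in conflict. We claim that

$$\Pr(\text{a balanced point is returned})\ge\pi/96. \tag{15}$$

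Fix a pair $\tau,\tau'$ in conflict. By Proposition 5.1(c), the random variable $\psi(\tau')$ is uniform on $(0,1)$.

- If $\tau>\tau'$, consider the event $\psi(\tau')\in[1/6,1/3]$. On it, $\ell\le\ell_{1/3}(\tau')\le\ell_{2/3}(\tau)$, so $\psi(\tau)\le2/3$.
- If $\tau<\tau'$, consider the event $\psi(\tau')\in[2/3,5/6]$. On it, $\ell\ge\ell_{2/3}(\tau')\ge\ell_{1/3}(\tau)$, so $\psi(\tau)\ge1/3$.

In both cases the event has probability $1/6$. Fix a level $\ell$ in it. If $\tau$ is balanced, Step 2 returns it with probability $1/2$. If not, then $\psi(\tau_-)\ge\vartheta+1/24$ and $\psi(\tau_+)\le\vartheta-1/24$, so accurate estimates pass the test at Step 3.

In the latter situation, condition on reaching Step 3. Imagine that all $28J$ repetitions of Step 4 are performed whatever the outcome of the test, and that $M$ is drawn afterwards. Call a draw *central* if it falls in the middle half of the current interval. The expected number of central draws is $14J$.

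Suppose that all the estimates are accurate. Each central unbalanced draw then multiplies the length of the interval by at most $3/4$. The initial length is at most $1$, so by (11) it is at most $s/12$ after $7J$ such draws. From then on, (13) and (14) give $|\psi-\vartheta|\le1/24$ on the whole interval, and every draw is balanced. Thus at most $7J$ central draws are unbalanced.

It follows that Step 5 returns a balanced point with conditional probability at least $1/2-\beta-1/4\ge1/8$. Step 3 is reached with probability $1/2$, and (15) follows.

*Part 3: if (I) and (II) fail, most points are ordered.* Call $\tau\in(0,1)$ *good* if

1. for each $i\ge2$, the points of $[\tau-H_i,\tau+H_i]$ in conflict with $\tau$ have measure less than $H_i/4$;
2. the points $0$ and $\tau$ are ordered;
3. $\ell_{1/3}(\tau)\ge-c_0$.

Since (II) fails, (15) gives $\pi<96\cdot14/(50000J)<1/(32J)$. Apply Markov's inequality for each value of $i$. The points violating 1 or 2 then have measure at most $8J\pi<1/4$.

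If the points violating 3 have measure $\lambda$, then $\Pr(\ell<-c_0)\ge(1-1/J)\lambda/3\ge\lambda/6$. Since (I) fails, $\lambda<1/4$. So the good points have measure at least $1/2$.

Any two good points with $\tau_2-\tau_1\ge h$ are ordered. Indeed, choose $i\ge2$ with $H_i/2\le\tau_2-\tau_1\le H_i$. By condition 1, some point between them is in conflict with neither, and transitivity applies.

Moreover, by (11) and Assumption 7.1,

$$\Pr(\varphi(sAu)>c_0)\le\frac{s\sqrt n}{\gamma c_0}<\frac12.$$

Hence $\ell_{1/3}(0)\le c_0$. Conditions 2 and 3 now give $[\ell_{1/3}(\tau),\ell_{2/3}(\tau)]\subseteq[-c_0,c_0]$ for every good $\tau$.

*Part 4: proof of (III) when (I) and (II) fail.* Divide $[0,1)$ into the cells $C_j=[(j-1)h,jh)$. Let $I_j$ be the convex hull of the intervals $[\ell_{1/3}(\tau),\ell_{2/3}(\tau)]$ over the good points $\tau\in C_j$. By Part 3, the sets $I_j$ with indices of the same parity are disjoint, so $\sum_j|I_j|\le4c_0$.

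Let $Y_j=\tau b+sAu$ with $\tau$ uniform on $C_j$, and let $\rho_j$ be the density of $\varphi(Y_j)$. The integral of $\rho_j$ over $I_j$ is at least one third of the fraction of good points in $C_j$. Therefore $\sum_j\int_{I_j}\rho_j\ge1/(6h)$. By the Cauchy–Schwarz inequality,

$$\sum_j\int\rho_j^2\ge\frac1{144c_0h^2}. \tag{16}$$

For $\lambda\ge0$, Proposition 5.1(b) gives

$$\Pr(\varphi(Y_j+\lambda d)<\ell)\ge\Pr(\varphi(Y_j)<\ell+\lambda),$$

with equality at $\lambda=0$. Take right derivatives at $0$ and use Proposition 5.2(a). For almost every $\ell$, the average of $\mu$ over $\tau\in C_j$ is at least $s\rho_j(\ell)$.

With probability $1/(2J)$ we have $i=J$ and the procedure returns at Step 2. Given this, the pair $(\tau',\tau)$ lies in $C_j\times C_j$ with probability $h/2$. On that event $\tau$ is uniform on $C_j$, while $\ell$ is independent of $\tau$ and has density $\rho_j$. Since $\mu\ge0$ always, (16) yields

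$$\mathbb E\mu\ge\frac1{2J}\cdot\frac h2\cdot s\sum_j\int\rho_j^2\ge\frac{\beta}{576c_0}\ge170\beta.\qquad\square$$

Alternative (I) is the decrease we want, although the algorithm cannot recognize it. We now show that the other two alternatives cannot persist.

**Proposition 7.2** *The procedure* CB-gen *uses $O(m^2J^6(n+J^2))$ comparisons in expectation, and its output $x^+$ satisfies $f(x^+)\le f(x)$. Under Assumption 7.1,*

$$\Pr\big(f(x^+)\le f(x)-10^{-6}\delta\varepsilon\big)\ge1/2.$$

**Proof.** A round generates at most $1+(28J+2)2400J+n+n/32$ points in expectation. Each is compared at most once with the reference point and once with the best point so far. This gives the first two claims.

For the last claim, run all $T$ rounds on $\varphi$, without the rule of early return. We pass back to $f$ in Part 4.

Let $S^t,Q^t$ be the state before round $t=0,1,\dots$, and let $\mathbb E_t$ be the expectation given the earlier rounds. Let $\psi^t,\mu^t,G_r^t$ be the quantities (7) for the output of PROBE in round $t$, set to zero in a void round. Let $\Pi^t$ be the corresponding projector. We regard $r$ and $\zeta$ as drawn in every round. Define

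$$X^t=\|(Q^t)^{-1/2}S^t\|,\qquad W^t=d^TQ^td+\frac{\gamma^2}{n}\operatorname{tr}Q^t.$$

Let $\nu$ be the first $t$ such that $t=T$, or $W^t>16$, or a reference point in an earlier round had value below $-c_0$. The matrices $Q^t$ with $t<\nu$ are uniformly bounded, so all the expectations below are finite.

*Part 1: $X^t$ grows slowly.* Given the output of PROBE, the vector $\hat G$ has mean $G$ and satisfies $\mathbb E\|\hat G\|^2\le5/4$. Since $Q^{t+1}\succeq Q^t$, we have $X^{t+1}\le\|AS^t+\hat G\|$, with $\hat G=0$ in a void round. Also $\langle AS^t,G\rangle=X^t\langle b,g\rangle$. By (12),

$$\mathbb E_t(X^{t+1})^2\le(X^t)^2+4\beta X^t+\tfrac54\le(1+\beta^2)(X^t)^2+\tfrac{21}4.$$

Apply this to the process stopped at $\nu$. Since $\beta^2T=1$, we get $\mathbb E(X^\nu)^2\le\frac{21}4(e-1)T\le10T$. Two applications of the Cauchy–Schwarz inequality then give

$$\mathbb E\sum_{t<\nu}\mu^t=\mathbb E\langle S^\nu,d\rangle\le\mathbb E\big[X^\nu\sqrt{W^\nu}\big]\le B\sqrt{10\,\mathbb EW^\nu}. \tag{17}$$

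*Part 2: $W^t$ stays bounded.* Suppose that Step 3 is executed, and condition on $r$, $\zeta$ and the output of PROBE. The vector $A^{-1}\hat G_r$ has mean $g_r$ and covariance at most $Q^t/(nB)$. So the expected increase of $W$ is at most

$$\mu_r^2+\frac{\gamma^2}n\|g_r\|^2+\beta W^t\le2\mu_r^2+\beta W^t\le\sqrt{W^t}\,\mu_r+\beta W^t.$$

Here we used Proposition 5.2(b) and the bound $0\le\mu_r=\langle G_r,A^{-1}d\rangle\le\sqrt{W^t}/2$.

Now $\mathbb E_\zeta\mu_r\le\mu^t$, $W^0\le2$, and $W^t\le16$ for $t<\nu$. Summing over $t$ and using (17),

$$\mathbb EW^\nu\le2+\frac\beta{32}\Big(4B\sqrt{10\,\mathbb EW^\nu}+16\beta T\Big)=\frac52+\frac{\sqrt{10}}8\sqrt{\mathbb EW^\nu}.$$

Consequently

$$\mathbb EW^\nu\le4,\qquad\mathbb E\sum_{t<\nu}\mu^t\le7B. \tag{18}$$

*Part 3: the metric learns the subspace $U$.* Let the columns of $V$ be an orthonormal basis of $U$, and put

$$D^t=-\ln\det\big(V^T(Q^t)^{-1}V\big),$$

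with $D^t=0$ if $q=0$. Then $D^0=0$ and $D^t\le q\ln\operatorname{tr}Q^t$. Jensen's inequality, (18) and Assumption 7.1 give

$$\mathbb ED^\nu\le q\ln(4n/\gamma^2)\le qJ.$$

When Step 3 is executed, the Sherman–Morrison formula gives

$$(Q^{t+1})^{-1}=A\Big(I-\frac{\hat G_r\hat G_r^T}{1+\|\hat G_r\|^2}\Big)A.$$

Put $\theta(z)=\|\Pi^tz\|/\sqrt{1+\|z\|^2}$. The determinant formula for a rank-one update yields

$$D^{t+1}-D^t=-\ln\big(1-\theta(\hat G_r)^2\big)\ge\theta(\hat G_r)^2.$$

The function $\theta$ is $1$-Lipschitz, so $\theta(\hat G_r)^2\ge\frac12\theta(G_r)^2-\|\hat G_r-G_r\|^2$. Moreover, $\theta(G_r)^2\ge\frac45\|\Pi^tG_r\|^2$ and $\mathbb E\|\hat G_r-G_r\|^2\le\beta$. It follows that

$$qJ\ge\mathbb ED^\nu\ge\frac\beta{32}\,\mathbb E\sum_{t<\nu}\Big(\tfrac25\|\Pi^tG_r^t\|^2-\beta\Big).$$

Hence $\mathbb E\sum_{t<\nu}\|\Pi^tG_r^t\|^2\le(80qJ+5/2)B$. Combine this with (8), (18) and $q+\omega\le m$:

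$$\mathbb E\sum_{t<\nu}\psi^t(1-\psi^t)\le\big(7+7\omega+160qJ^2+5J\big)B\le161\,mJ^2B. \tag{19}$$

*Part 4: counting the rounds.* Label each round $t<\nu$ by the first alternative of Proposition 7.1 that holds given the past.

- At most one round $t<\nu$ has a reference value below $-c_0$. So the expected number of rounds of type (I) is at most $24$.
- By (19), the expected number of type (II) is at most $50000\cdot161\,mJ^3B\le T/100$.
- By (18), the expected number of type (III) is at most $7T/170$.

Thus $\mathbb E\nu\le T/16$, and so $\Pr(\nu=T)\le1/16$. By (18), $\Pr(W^\nu>16)\le1/4$. Therefore, with probability at least $11/16$, some reference point has $\varphi<-c_0$.

Finally, each round generates at most $3nB$ points. Each has the form $\tau b+sAu'$ with $|\tau|\le2$, $\|b\|\le1$ and $u'$ Gaussian. By Markov's inequality, $\Pr(s\|u'\|>2)\le ns^2/4$. By (11) and the union bound, all the points satisfy $\|y\|\le4$ with probability at least $15/16$.

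On that event the runs on $\varphi$ and on $f$ coincide, and $\varphi(y)<-c_0$ means $f(x+\delta y/4)<f(x)-c_0\delta\varepsilon/4$. Since $11/16-1/16\ge1/2$, the proof is complete. □

We can now prove the main result.

**Proposition 7.3** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz and let $\mathcal L_0$ be compact. Put $\Delta=f(x^0)-\min f$. Let $L>0$ bound the norm of every subgradient at the points within distance $1$ of $\mathcal L_0$. Then the Algorithm* CB-PSO*, with any $P\ge1$ and any coefficients in (2), has the following properties.*

*(a) The values $f(x^k)$ are nonincreasing, so $\{x^k\}\subset\mathcal L_0$. Given the past, each iteration uses $O(P+n\log^7(2n))$ comparisons in expectation.*

*(b) For $0<\delta\le1$ and $0<\varepsilon\le L$, let $\mathcal N(\delta,\varepsilon)$ be the set of all indices $k\ge0$ such that $x^k$ is not $(\delta,\varepsilon)$-stationary. There is an absolute constant $C$ such that*

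$$\mathbb E\sum_{k\in\mathcal N(\delta,\varepsilon)}\frac1{m(x^k;\delta,\varepsilon)^2}\le\frac{C\Delta}{\delta\varepsilon}\,\log^2\frac2\delta\,\log^9\frac{2L}\varepsilon. \tag{20}$$

*(c) Almost surely, every limit point of $\{x^k\}$ is Clarke stationary. If $f$ is continuously differentiable, then $\lim_{k\to\infty}\|\nabla f(x^k)\|=0$ almost surely.*

*(d) If (3) holds, then $\lim_{k\to\infty}\|z_j^k-x^k\|=0$ almost surely, for $j=1,\dots,P$.*

**Proof.** (a) Monotonicity holds by construction. By Step 1, $\mathbb E(m^k)^2=O(\log(2n))$, $\mathbb E(J^k)^6=O(J_0^6)$ and $\mathbb E(J^k)^8=O(J_0^8)$. Since $J_0=O(\log(2n))$ and $J_0^2=O(n)$, the cost follows from Proposition 7.2.

(b) Condition on the past, and suppose that $k\in\mathcal N(\delta,\varepsilon)$. Write $\bar m=m(x^k;\delta,\varepsilon)\in[1,n]$. The three events

$$\delta/2<\delta^k\le\delta,\qquad m^k\ge\bar m,\qquad J^k\ge40+2\log_2(nL/\varepsilon)$$

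are independent. Up to absolute constants, their probabilities are at least $\log^{-2}(2/\delta)$, $\bar m^{-2}$ and $\log^{-9}(2L/\varepsilon)$, respectively.

When all three occur, we have $\partial_{\delta^k}f(x^k)\subseteq\partial_\delta f(x^k)$, so the call at Step 2 satisfies Assumption 7.1. By Proposition 7.2, there is an absolute constant $c>0$ such that

$$\mathbb E\big[f(x^k)-f(x^{k+1})\mid\text{past}\big]\ge\frac{c\,\delta\varepsilon}{\bar m^2\log^2(2/\delta)\log^9(2L/\varepsilon)}.$$

For every other $k$ the decrease is nonnegative. The decreases add up to at most $\Delta$, which proves (20).

(c) Since $\bar m\le n$, (20) shows that almost surely the sets $\mathcal N(1/i,L/i)$, $i=1,2,\dots$, are all finite. On that event, let $\bar x$ be a limit point.

For each $i$, some $(1/i,L/i)$-stationary iterate lies within distance $1/i$ of $\bar x$. Hence $\operatorname{dist}(0,\partial_{2/i}f(\bar x))\le L/i$. Let $\eta>0$. By upper semicontinuity and convexity, $\partial_{2/i}f(\bar x)$ lies within distance $\eta$ of $\partial f(\bar x)$ for large $i$. Thus $0\in\partial f(\bar x)$.

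If $f$ is $C^1$, then $\partial f=\{\nabla f\}$. The limit then follows from the continuity of $\nabla f$ and the compactness of $\mathcal L_0$.

(d) Write $\mathbf 1=(1,\dots,1)$. By (2),

$$z_j^{k+1}-x^{k+1}=w_j^k\otimes\mathcal P(v_j^k)+\sum_ia_{i,j}^k\otimes[p_i^k-\mathcal P(z_j^k)]+(a_j^k-\mathbf 1)\otimes[x^{k+1}-\mathcal P(z_j^k)].$$

Under (3), each term is the product of a vanishing coefficient and a bounded vector. □

**Proposition 7.4** *Under the hypotheses of Proposition 7.3, let $P=O(n)$, $0<\delta\le1$ and $0<\varepsilon\le L$. Suppose that $m(x;\delta,\varepsilon)\le m$ on $\mathcal L_0$. Then the expected number of comparisons used before the first $(\delta,\varepsilon)$-stationary iterate is*

$$\tilde O\Big(\frac{nm^2\Delta}{\delta\varepsilon}\Big). \tag{21}$$

*In particular, the following hold.*

*(a) With no further assumption on $f$, this number is*

$$\tilde O\Big(\min\Big\{\frac{n^3\Delta}{\delta\varepsilon},\ \frac{nL^2\Delta}{\delta\varepsilon^3}\Big\}\Big).$$

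*(b) If $f=\Theta\circ c$ is as in Proposition 3.1(b) and $\delta=\varepsilon/(L_\Theta L_c)\le1$, it is $\tilde O(nq^2L_\Theta L_c\Delta/\varepsilon^2)$.*

*(c) If $\nabla f$ is $H$-Lipschitz and $\varepsilon\le H$, an iterate with $\|\nabla f(x^k)\|\le2\varepsilon$ is reached after $\tilde O(nH\Delta/\varepsilon^2)$ comparisons in expectation.*

**Proof.** Let $k^*$ be the index of the first $(\delta,\varepsilon)$-stationary iterate. Then $k^*\le|\mathcal N(\delta,\varepsilon)|$, and the event $\{k<k^*\}$ is determined before iteration $k$. So (21) follows from Proposition 7.3(a) and (b).

Items (a) and (b) follow from Proposition 3.1. Item (c) is the case of (b) in which $q=1$ and $\Theta$ is the identity, since then $\|\nabla f(x)\|\le\operatorname{dist}(0,\partial_\delta f(x))+H\delta$. □

**Remark 7.1** *Comparisons cannot certify $(\delta,\varepsilon)$-stationarity in general, because they do not change when $f$ is multiplied by a positive constant. However, (20) counts all the nonstationary iterates. An iterate drawn uniformly among the first $N$ therefore fails to be $(\delta,\varepsilon)$-stationary with probability at most $\mathbb E|\mathcal N(\delta,\varepsilon)|/N=\tilde O(m^2\Delta/(N\delta\varepsilon))$.*

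**Remark 7.2** *Stationarity is enforced by the local procedure, while (2) provides the exploration. Item (d) of Proposition 7.3 concerns the particles. It extends at once to the auxiliary points $z_j^k+\xi_j^kd_j^k$ of [3], for bounded $d_j^k$ and $\xi_j^k\to0$. It does not cover the trial points of* CB-gen*, whose radius is drawn from the same law at every iteration.*

## 8 Conclusions

We have extended the convergence theorem of [3], in almost sure form, to all locally Lipschitz functions with a compact level set. The new algorithm only ranks points. A single bound, (21), describes its cost, and the algorithm does not need to know which case applies.

Up to logarithms, this bound recovers the rate $n\varepsilon^{-2}$ for functions with a Lipschitz gradient. It extends that rate, at the price of a factor $q^2$, to nonsmooth functions of $q$ hidden smooth components. For arbitrary Lipschitz functions and $\delta=\varepsilon$, it replaces the rate $n\varepsilon^{-4}$ of [20] by $\min\{n\varepsilon^{-4},n^3\varepsilon^{-2}\}$.

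We do not claim that the factor $m^2$ is optimal. The analysis assumes exact comparisons and exact real arithmetic, and the constants in (10) would have to be reduced greatly before numerical use. The extension to bound and linear constraints, also proposed in [3], is not treated here.
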